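# A short proof of optimal certification for constant-local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the task of deciding, from forward queries to $e^{-itH}$, whether an unknown $k$-local Hamiltonian $H$ equals a known target $H_0$ or is $\varepsilon$-far from it in normalized Frobenius norm. Lee and Shin proved that total evolution time $\mathcal O(c^k\log(1/\delta)/\varepsilon)$ suffices for error probability $\delta$, with $c=3^{7/2}$. We give a short, self-contained proof with $c=5$. It differentiates a single trace along the circuit that the algorithm actually runs. It uses no eigenvalue-gap statistics, no anticoncentration inequality and no Trotter error bound, and the one consequence of locality that it needs is proved directly by Cauchy–Schwarz. The resulting test never rejects $H_0$ and needs no bound on the norm of $H$.

## 1 Introduction

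A quantum simulator is built to evolve under a prescribed Hamiltonian. One way to check it is to learn the Hamiltonian that it really implements, but this recovers far more information than the check requires. *Hamiltonian certification* [GJW+25] asks only whether the device meets its specification. The cost is the *total evolution time*, the combined length of all periods during which the device runs.

Lee and Shin [LS25] showed that constant-local Hamiltonians can be certified at the Heisenberg limit using forward evolution alone. Their argument was later shortened by Bluhm et al. [BCE+26]. Both proofs approximately simulate an auxiliary Hamiltonian and then study the distribution of its eigenvalue gaps. This suggests a question:

> *Can the optimal bound be read directly from the Schrödinger equation of the experiment?*

We show that it can. The task is the one posed in [LS25].

**Problem 1 (Intolerant $k$-local Hamiltonian certification).** The input consists of $\varepsilon>0$, $\delta\in(0,1)$, a description of $H_0$, and an oracle applying $e^{-itH}$ for any chosen $t\ge0$. Both $H$ and $H_0$ are traceless $k$-local Hamiltonians on $n$ qubits, with $k\ge1$. The oracle cannot be inverted or controlled. With probability at least $1-\delta$, the answer must be ACCEPT when $H=H_0$ and REJECT when $\|H-H_0\|_F\ge\varepsilon$.

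As usual, operations independent of $H$, including the known unitaries $e^{iuH_0}$, do not count toward the evolution time. We assume $\delta<1/2$, since otherwise a coin toss solves the problem.

### 1.1 Main results

**Theorem 1.1 (Informal version of Theorem 4.2).** *Problem 1 can be solved with total evolution time $\mathcal O(5^k\log(1/\delta)/\varepsilon)$.*

**Corollary 1.2 (Optimality for constant locality).** *For constant $k$ and $\delta$, the optimal total evolution time is $\Theta(1/\varepsilon)$.*

Since $5<3^{7/2}$, these statements contain the main theorem of Lee and Shin [LS25, Theorem 4.2]. The lower bound in the corollary is standard (see [KL25]), and Appendix A includes a proof.

### 1.2 Technical overview

Write $D=H-H_0$, and let $\tau$ be the normalized trace.

**An exact equation of motion.** We let the device run, and at regular intervals we undo the evolution that $H_0$ would have produced. The resulting circuit $U_t$ satisfies $iU_t'=D_tU_t$ exactly, where $D_t$ is a unitary conjugate of $D$. We never need $U_t$ to approximate $e^{-itD}$.

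**One overlap as a progress measure.** Suppose that $U_t$ stayed near the identity. Then the overlap $i\tau(D(U_t-I))$ would stay small. But its derivative $\tau(DD_tU_t)$ would stay near $\tau(DD_t)\ge\frac12\|D\|_F^2$, so the overlap would grow linearly. Hence $U_t$ must move away from the identity.

**Where locality enters.** The error in this argument is controlled by $\|D^2\|_F$. Multiplying out one qubit at a time gives $\|D^2\|_F\le5^k\|D\|_F^2$.

**Putting everything together.** Motion by a global phase cannot be observed, so we apply the argument to $U_t\otimes\overline{U_t}$. Its squared distance from the identity is twice the rejection probability of one Bell measurement. The algorithm repeats that measurement and rejects at the first non-identity outcome.

### 1.3 Related work and our contributions

**Certification through eigenvalue gaps.** Bluhm et al. [BCE+25] brought the Bonami lemma to this problem and obtained a nearly optimal bound for $k=2$. Sinha and Tong [SiT25] expressed the Bell identity probability through eigenvalue gaps. Lee and Shin [LS25] combined that expression with a random evolution time, random bases, twirling and eigenvalue perturbation.

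The closest earlier work, and the simplest earlier proof we know, is [BCE+26]. It replaces the random bases, twirling and perturbation by the quantum hypercontractivity theorem of Montanaro and Osborne [MO10]. It then applies the Paley–Zygmund inequality to count separated eigenvalue pairs, shows that a constant fraction of times are good, simulates $e^{-itD}$ with a Trotter error bound, and estimates the identity probability at each sampled time. Choosing the number of Trotter steps requires a bound on $\|H\|_{\rm op}$.

We keep two ideas from these works: a Bell test at a random time, and the use of locality through a fourth moment. Our main contribution is Lemma 3.2, whose single computation replaces the gap counting, the selection of good times and the Trotter analysis. Since the circuit is exactly the identity when $H=H_0$, the estimation step also disappears.

**Fourth-moment bounds.** Inequality (7) is a weaker form of the quantum Bonami lemma [MO10], which has $3^k$ in place of $5^k$. We prove it from scratch, so the hypercontractivity theorem is not needed. The induction is modeled on the classical inductive proofs of the Bonami lemma and of two-function hypercontractivity [O'D14, Chapter 9].

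**Echoes and long steps.** Our circuit is a repeated Loschmidt echo [Per84], analyzed in the interaction picture. Following a bounded quantity with positive derivative is the familiar virial method, and passing to $U\otimes\overline U$ is a standard way to remove a phase. Bakshi et al. [BLMT24] cancel a known Hamiltonian with precision-independent steps in the setting of learning. Shin and Tong [ShT26] certify local Hamiltonians with long steps in time $\widetilde{\mathcal O}(1/\varepsilon)$, using perturbation theory, phase estimation and extrapolation. Their query times all lie on a fixed grid, whereas ours do not.

**Certification without locality.** With inverse and controlled queries, time $\mathcal O(1/\varepsilon)$ suffices for general Hamiltonians [GJW+25]. With forward queries alone it does not [ACC+26, ELZ26].

### 1.4 Open problems

**The best exponential base.** Substituting the inequality of [MO10] for (7) turns every $5^k$ in Section 4 into $3^k$, giving time $\mathcal O(3^k\log(1/\delta)/\varepsilon)$. In the other direction, [ACC+26, Theorem 1.2] applied to $n=k$ qubits gives $\Omega(2^{k/2}/\varepsilon)$ for $\varepsilon\le2^{-k/2}$. We do not know where the best base lies between $\sqrt2$ and $3$.

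## 2 Preliminaries

**Notation.** For an $N\times N$ matrix $A$, let $\tau(A)=\operatorname{Tr}(A)/N$ and $\|A\|_F^2=\tau(A^\dagger A)$. This norm is unitarily invariant, and Cauchy–Schwarz reads $|\tau(AB)|\le\|A\|_F\|B\|_F$. We write $\|A\|_{\rm op}$ for the operator norm and $\overline A$ for the entrywise complex conjugate.

Every $n$-qubit operator has an expansion $A=\sum_P\alpha_PP$ in the orthonormal basis $\{I,X,Y,Z\}^{\otimes n}$. The weight $|P|$ counts the non-identity factors of $P$. The operator is *$k$-local* if $\alpha_P=0$ whenever $|P|>k$.

### 2.1 Bell sampling

Let $|\Phi\rangle=2^{-n/2}\sum_x|x\rangle|x\rangle$. To Bell sample a unitary $U$, prepare $(U\otimes I)|\Phi\rangle$ and measure in the Bell basis. The *identity outcome* $|\Phi\rangle$ has amplitude $\langle\Phi|U\otimes I|\Phi\rangle=\tau(U)$. Since $\tau(U\otimes\overline U)=|\tau(U)|^2$,

$$
\Pr[\text{non-identity outcome}]=1-|\tau(U)|^2=\tfrac12\,\|U\otimes\overline U-I\|_F^2. \tag{1}
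$$

## 3 A sufficient condition for Hamiltonian certification

We first define the circuit and show that a moment condition on $H-H_0$ forces it away from the identity. We then verify that condition for local Hamiltonians.

**Definition 3.1 (Echo).** Let $H,H_0$ be Hermitian, let $s>0$, and put $V_u=e^{iuH_0}e^{-iuH}$. Write each $t\ge0$ as $t=ms+u$, with $m$ an integer and $0\le u<s$. The *echo of $(H,H_0)$ with step $s$* is

$$
U_t=V_u\,(V_s)^m .
$$

Implementing $U_t$ takes $m+1$ forward queries of total length $t$. The path $t\mapsto U_t$ is continuous and starts at $U_0=I$. Between consecutive multiples of $s$, the product rule gives

$$
iU_t'=D_tU_t,\qquad\text{where}\quad D=H-H_0,\quad D_t=e^{iuH_0}De^{-iuH_0}. \tag{2}
$$

### 3.1 A sufficient moment condition

**Lemma 3.2 (Escape from the identity).** *Let $U_t$ be the echo of $(H,H_0)$ with step $s$, and let $D=H-H_0$ and $\sigma=\|D\|_F$. Suppose that $K,T>0$ and*

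$$
2s\|H_0\|_{\rm op}\le1,\qquad \|D^2\|_F\le K\sigma^2,\qquad K\sigma T\ge1 .
$$

*Then, for $t$ uniform in $[0,T]$,*

$$
\mathbb E_t\,\|U_t-I\|_F\ge\frac1{8K}.
$$

*Proof.* Let $r(t)=\|U_t-I\|_F$, and let $\rho$ be its average over $[0,T]$. By (2), the overlap $g(t)=i\,\tau(D(U_t-I))$ satisfies

$$
g'(t)=\tau(DD_t)+\tau\big(DD_t(U_t-I)\big). \tag{3}
$$

*The main term.* Use an eigenbasis of $H_0$, with eigenvalues $\mu_1,\dots,\mu_N$. Since $u|\mu_j-\mu_l|\le2s\|H_0\|_{\rm op}\le1$ and $\cos1>\frac12$,

$$
\operatorname{Re}\tau(DD_t)=\frac1N\sum_{j,l}|D_{jl}|^2\cos\big(u(\mu_j-\mu_l)\big)\ge\frac{\sigma^2}2. \tag{4}
$$

*The error term.* Since $D_t^2$ is a unitary conjugate of $D^2$, Cauchy–Schwarz gives $\|DD_t\|_F^2=\tau(D^2D_t^2)\le\|D^2\|_F^2$. Therefore

$$
\big|\tau\big(DD_t(U_t-I)\big)\big|\le\|DD_t\|_F\,r(t)\le K\sigma^2r(t). \tag{5}
$$

*Integrating.* We have $g(0)=0$ and $|g(t)|\le\sigma r(t)$. So (3)–(5) give, for every $t\in[0,T]$,

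$$
\sigma r(t)\ \ge\ \operatorname{Re}g(t)\ \ge\ \frac{\sigma^2t}2-K\sigma^2\int_0^tr(v)\,dv\ \ge\ \frac{\sigma^2t}2-K\sigma^2T\rho .
$$

Average over $t$ and divide by $\sigma^2T$ to get $\rho/(\sigma T)\ge\frac14-K\rho$. The left side is at most $K\rho$, so $\rho\ge1/(8K)$. ∎

### 3.2 Products of local operators

For $A=\sum_P\alpha_PP$, define $\|A\|_*^2=\sum_P5^{|P|}|\alpha_P|^2$.

**Proposition 3.3 (Product bound).** *All $n$-qubit operators $A,B$ satisfy*

$$
\|AB\|_F\le\|A\|_*\|B\|_* . \tag{6}
$$

*In particular, every $k$-local operator $D$ satisfies*

$$
\|D^2\|_F\le\|D\|_*^2\le5^k\|D\|_F^2 . \tag{7}
$$

*Proof.* We use induction on $n$. For $n=0$ the operators are scalars and (6) is an equality. For $n\ge1$, let $(S_0,S_1,S_2,S_3)=(I,X,Y,Z)$ and write

$$
A=\sum_{a=0}^3S_a\otimes A_a,\qquad B=\sum_{b=0}^3S_b\otimes B_b,\qquad x_a=\|A_a\|_*,\qquad y_b=\|B_b\|_* .
$$

By induction, the term $S_aS_b\otimes A_aB_b$ of $AB$ has Frobenius norm at most $x_ay_b$. Group these sixteen terms by the Pauli matrix to which $S_aS_b$ is proportional. This gives four mutually orthogonal groups of four terms, one of which consists of the terms with $a=b$. The triangle inequality and Cauchy–Schwarz within each group yield

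$$
\begin{aligned}
\|AB\|_F^2&\le\Big(\sum_ax_ay_a\Big)^2+4\sum_{a\ne b}x_a^2y_b^2\\
&\le\sum_{a,b}x_a^2y_b^2+4\sum_{a\ne b}x_a^2y_b^2\\
&\le\Big(x_0^2+5\sum_{a\ge1}x_a^2\Big)\Big(y_0^2+5\sum_{b\ge1}y_b^2\Big)=\|A\|_*^2\,\|B\|_*^2 .
\end{aligned}
$$

In the last inequality, $x_0^2y_0^2$ has coefficient $1$ on both sides. Every other monomial has coefficient at most $5$ on the left and at least $5$ on the right. ∎

## 4 Certification algorithm for local Hamiltonians

Let $H,H_0$ be as in Problem 1. Let $L>0$ be any upper bound on $\|H_0\|_{\rm op}$, computed from the description of $H_0$. From now on, $U_t$ is the echo of $(H,H_0)$ with step $s$, and

$$
s=\frac1{4L},\qquad T=\frac1{5^k\varepsilon}.
$$

### 4.1 Detection by one Bell sample

**Proposition 4.1 (Detection probability).** *Suppose $\|H-H_0\|_F\ge\varepsilon$. For $t$ uniform in $[0,T]$, one Bell sample of $U_t$ gives a non-identity outcome with probability at least $1/(128\cdot25^k)$.*

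*Proof.* For Hermitian $A$, put $\widetilde A=A\otimes I-I\otimes\overline A$. Then $e^{iu\widetilde A}=e^{iuA}\otimes\overline{e^{iuA}}$ for all real $u$. Hence the echo of $(\widetilde H,\widetilde H_0)$ with step $s$ is $U_t\otimes\overline{U_t}$. This doubled pair appears only in the analysis.

It satisfies the three hypotheses of Lemma 3.2 with $K=5^k$:

1. We have $2s\|\widetilde H_0\|_{\rm op}\le4sL=1$.
2. The difference $\widetilde H-\widetilde H_0=\widetilde D$ is $k$-local, because $\overline P=\pm P$ for every Pauli string. So (7) applies to it.
3. Since $D$ is traceless, $\|\widetilde D\|_F^2=2\|D\|_F^2\ge\varepsilon^2$. So $K\|\widetilde D\|_FT\ge1$.

By (1), Cauchy–Schwarz and Lemma 3.2, the probability of a non-identity outcome is

$$
\tfrac12\,\mathbb E_t\|U_t\otimes\overline{U_t}-I\|_F^2\ \ge\ \tfrac12\Big(\mathbb E_t\|U_t\otimes\overline{U_t}-I\|_F\Big)^2\ \ge\ \frac1{128\cdot25^k}.\qquad∎
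$$

### 4.2 Putting everything together

> **Algorithm 1:** EchoCert$(H_0,H,\varepsilon,\delta,k)$
>
> **Input:** a description of $H_0$, forward queries to $e^{-itH}$, and $\varepsilon,\delta,k$.
>
> **Output:** ACCEPT or REJECT.
>
> 1. Repeat $R=\lceil128\cdot25^k\ln(1/\delta)\rceil$ times:
>    - Draw $t$ uniformly from $[0,T]$ and take one Bell sample of $U_t$.
>    - If the outcome is not the identity, return REJECT.
> 2. Return ACCEPT.

**Theorem 4.2 (Certification by echoes).** *Let $H,H_0$ be traceless $k$-local Hamiltonians on $n$ qubits, and let $\varepsilon>0$ and $0<\delta<1/2$. Algorithm 1 accepts with certainty if $H=H_0$, and rejects with probability at least $1-\delta$ if $\|H-H_0\|_F\ge\varepsilon$. It makes only forward, uncontrolled queries, and its total evolution time is at most*

$$
\frac{129\cdot5^k\ln(1/\delta)}{\varepsilon}.
$$

*Proof.* If $H=H_0$, then $U_t=I$ for all $t$, so every outcome is the identity. If $\|H-H_0\|_F\ge\varepsilon$, then Proposition 4.1 and the independence of the rounds bound the acceptance probability by

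$$
\Big(1-\frac1{128\cdot25^k}\Big)^R\le\delta .
$$

Each round uses evolution time at most $T=5^{-k}/\varepsilon$. Finally, $R\le129\cdot25^k\ln(1/\delta)$ because $25^k\ln(1/\delta)\ge1$. ∎

This proves Theorem 1.1. Together with Appendix A, it proves Corollary 1.2.

**Query complexity.** A round makes at most $1+T/s$ queries, so the total number is

$$
\mathcal O\big((25^k+5^kL/\varepsilon)\log(1/\delta)\big).
$$

For fixed $k$, $L$ and $\delta$ this grows as $\varepsilon^{-1}$, compared with $\varepsilon^{-3/2}$ in [LS25].

**Tolerance.** Equation (2) gives $\|U_t-I\|_F\le t\|D\|_F$, and hence

$$
1-|\tau(U_t)|^2\le2-2\operatorname{Re}\tau(U_t)=\|U_t-I\|_F^2\le t^2\|D\|_F^2 .
$$

If $\|D\|_F\le\varepsilon/10$, a round therefore gives a non-identity outcome with probability at most $25^{-k}/300$. If $\|D\|_F\ge\varepsilon$, that probability is at least $25^{-k}/128$. By the multiplicative Chernoff bound, comparing the observed frequency with $25^{-k}/200$ separates these cases in $\mathcal O(25^k\log(1/\delta))$ rounds. So the same order of evolution time gives a tolerant test with acceptance radius $\varepsilon/10$, compared with $\varepsilon/(8\cdot3^k)$ in [BCE+26].

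## Appendix A. Deferred proofs

### A.1 Proof of the lower bound in Corollary 1.2

This is the standard hybrid argument. Take $H_0=0$, and consider the two inputs $H=0$ and $H=\varepsilon X\otimes I^{\otimes(n-1)}$. Their oracles at duration $t$ differ by at most $\varepsilon t$ in operator norm.

Suppose an algorithm, possibly adaptive, solves Problem 1 with total evolution time at most $T_{\rm tot}$. Purify its coins and measurements. Just before a given query, its states on the two inputs are $\sum_h|h\rangle|\phi_h\rangle$ and $\sum_h|h\rangle|\psi_h\rangle$, where the classical history $h$ determines the query duration $t_h$. The query changes their inner product by at most

$$
\sum_h\varepsilon t_h\|\phi_h\|\|\psi_h\|\le\frac\varepsilon2\sum_ht_h\big(\|\phi_h\|^2+\|\psi_h\|^2\big).
$$

The right side is $\varepsilon$ times the expected duration of this query, averaged over the two inputs. All other operations preserve the inner product, which starts at $1$. Its final modulus is therefore at least $1-\varepsilon T_{\rm tot}$.

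Distinguishing the inputs with error at most $\delta$ requires trace distance at least $1-2\delta$. For pure states, this means an inner product of modulus at most $2\sqrt{\delta(1-\delta)}$. Hence

$$
T_{\rm tot}\ge\frac{1-2\sqrt{\delta(1-\delta)}}{\varepsilon},
$$

which is $\Omega(1/\varepsilon)$ for every fixed $\delta<1/2$. ∎
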